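\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pinf}{\mathcal{P}_\infty}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\kword}[1]{\smallskip\noindent\textbf{#1}\ \ }

\title{Jacobian Constraints for Strong Identifiability:\\
New Transports in the Plane and Rigidity of Brenier Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

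\begin{abstract}
Triangular maps and Brenier maps are the standard generator classes that fit arbitrary densities and are also strongly identifiable. Each takes a rule for fixing the rotation in linear factor analysis and imposes it on the Jacobian at every point. We ask which other rules do the same, and find that the answer depends on the dimension. In the plane, a connected, scale-invariant constraint identifies nonlinear generators if and only if it identifies linear Gaussian ones. Moreover, every smooth function on a hemisphere with Lipschitz constant less than one defines a constraint under which any two smooth positive densities are joined by exactly one diffeomorphism. This gives an infinite-dimensional family of analogues of Brenier's theorem. Apart from linear images of Brenier's own, none arises from a transport cost. In dimension three or more, an analytic rule that admits no shears can fit every smooth density only if it is Brenier's, up to a linear map. Finally, in every dimension, the convex rules are exactly the block combinations of the triangular and Brenier rules.
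\end{abstract}

\section{\uppercase{Introduction}}

A generative model is strongly identifiable when the distribution of the data determines the generator, and with it the latent code of each observation. Take the model
\[
Z\sim P_z,\qquad X=f(Z),\qquad f\in\F,
\]
with a fixed prior $P_z$ on $\R^d$ and a class $\F$ of invertible generators. \citet{xi2023} showed that its indeterminacies are the maps $f_b^{-1}\circ f_a$, with $f_a,f_b\in\F$, that preserve $P_z$. They deduced that triangular monotone increasing (TMI) generators have no indeterminacies, although they fit any fully supported density. Their argument uses the fact that TMI maps form a group. They proposed optimal transport as a source of further examples, noted that optimal maps lack this closure property, and expected many more strongly identifiable models to exist.

A smooth map is TMI when its Jacobian is lower triangular with positive diagonal. The other standard example, the Brenier maps, have symmetric positive definite Jacobians \citep{brenier1991,mccann1995}. Both classes are therefore of the form $\{f: Df(z)\in\J\text{ for all }z\}$ for a set of matrices $\J$. Such constraints can be checked one point at a time, and they do not refer to the prior or the data. We ask which of them give a model that is both \emph{universal} and strongly identifiable. The natural candidates are the sets $\J$ that have both properties for linear generators and Gaussian priors. We call these \emph{rules}.

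\begin{theorem*}[Informal Statement of Theorems \ref{thm:unique}, \ref{thm:exist} and \ref{thm:rigid}]
In the plane, every scale-invariant rule is strongly identifiable, and it is universal if it stays uniformly away from shears. In dimension $d\ge3$, the only universal analytic rule without shears is Brenier's, up to a linear map.
\end{theorem*}

Our first contribution is the planar identifiability criterion. It reduces a nonlinear question to an inequality for pairs of $2\times2$ matrices, and its proof uses neither a group structure nor optimality. Our second is the planar existence theorem. As one instance, for each constant $|\kappa|<2$, any two smooth positive densities on $\R^2$ are joined by exactly one smooth diffeomorphism with
\begin{equation}\label{eq:curl}
\operatorname{curl}f=\kappa\sqrt{\det Df},\qquad \operatorname{div}f>0 .
\end{equation}
For $\kappa=0$ this is the Brenier map. For $\kappa\neq0$ these maps do not solve any common, nontrivial optimal transport problem. Our third contribution is rigidity in higher dimensions. It characterizes Brenier maps without assuming a cost, a potential or monotonicity. We complement it with a classification of the convex rules, which include the triangular one.

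Jacobian constraints have been studied one at a time in nonlinear ICA, for example orthogonal columns \citep{gresele2021}, conformality \citep{buchholz2022} and sparsity \citep{zheng2022}. There the constraint is an assumption on the true generator, and universality is not the aim. \citet{wang2021} use Brenier maps to identify latent variables. The universal constraints that we know from earlier work are the triangular and Brenier rules, their linear images, and their block combinations \citep{carlier2016,baptista2026}. The interpolation of \citet{carlier2010} between Brenier and triangular maps passes through linear images of Brenier's rule. \citet{backhoff2017} characterize the triangular transport among causal couplings, and \citet{delara2025} compare known transports as models of counterfactuals. We are not aware of an earlier existence theorem for nonlinear rules, or of an earlier classification. The tools that we borrow are credited where they are used.

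\kword{Outline} The rest of this section recalls the linear case. Section \ref{sec:defs} gives the definitions, Section \ref{sec:plane} treats the plane, and Section \ref{sec:high} treats higher dimensions. Appendix \ref{app:prelim} states the results that we quote, and Appendix \ref{app:proofs} contains the proofs.

\subsection{Factor Analysis and Rotation Rules}

If $Z\sim\mathcal N(0,\Sigma)$ and $X=AZ$, the data determine only $A\Sigma A^\top$. The classical remedy is to allow one loading matrix $A$ for each covariance, for example a triangular one \citep{anderson1956,geweke1996}. This takes $d(d-1)/2$ equations.

Imposed on a Jacobian, these become $d(d-1)/2$ differential equations, and fitting the data adds one more. There are $d$ unknown functions. The counts agree for $d=2$, and the system is overdetermined for $d\ge3$. The count alone decides neither case. The planar system is fully nonlinear and has no evident variational structure, while the Brenier and triangular systems are solvable although they are overdetermined.

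\section{\uppercase{Jacobian constraints in generative models}}\label{sec:defs}

Smooth means $C^\infty$. We write $\GL_d^+$ for the real $d\times d$ matrices with positive determinant, $\Sym_d$ for the symmetric matrices, and $\Sym_d^+$ for the positive definite ones. The set of probability measures on $\R^d$ with a smooth, strictly positive density is $\Pinf$. No condition is placed on their tails.

\subsection{Model Definition}

For $\J\subset\GL_d^+$, let $\F_\J$ be the set of smooth diffeomorphisms $f$ of $\R^d$ with $Df(z)\in\J$ for all $z$. We work without noise. Our identifiability statements carry over to any noise mechanism that satisfies Assumption 1 of \citet{xi2023}, under which the law of the data determines $f_\#P_z$.

\begin{definition}
The class $\F_\J$ is \textbf{strongly identifiable} for $P_z\in\Pinf$ if the map $f\mapsto f_\#P_z$ from $\F_\J$ to $\Pinf$ is injective. It is \textbf{universal} for $P_z$ if this map is surjective.
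\end{definition}

\subsection{Rules and Shears}

\begin{definition}
A \textbf{rule} is a smooth submanifold $\J\subset\GL_d^+$ such that, for every $\Sigma\in\Sym_d^+$, the map $A\mapsto A\Sigma A^\top$ is a diffeomorphism from $\J$ onto $\Sym_d^+$. A \textbf{Brenier rule} is a rule of the form $C\,\Sym_d^+$ with $C\in\GL_d^+$.
\end{definition}

The generators of a Brenier rule have the form $C\nabla\varphi$ with $\varphi$ convex. For $A\in\J$, write $L_A=A^{-1}T_A\J$ for the tangent space at $A$, moved to the identity.

A rule is the image of a continuous section of $A\mapsto AA^\top$, so it is closed in $\GL_d^+$. Conversely, let $\J$ be a closed connected submanifold of dimension $d(d+1)/2$. The maps $A\mapsto A\Sigma A^\top$ are proper and $\Sym_d^+$ is simply connected. Hence $\J$ is a rule if and only if these maps are immersions, that is,
\begin{equation}\label{eq:trans}
X\Sigma+\Sigma X^\top\neq0\qquad\text{for all }A\in\J,\ X\in L_A\setminus\{0\},\ \Sigma\in\Sym_d^+ .
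\end{equation}

\begin{definition}
A \textbf{shear} is a nonzero matrix $v\xi^\top$ with $\xi\cdot v=0$. A rule is \textbf{shear-free} if no $L_A$ contains a shear.
\end{definition}

A shear generates the additive coupling layers $z\mapsto z+v\,h(\xi\cdot z)$, which shift one coordinate by an arbitrary function of another. A shear-free rule thus contains no autoregressive step, even to first order. The triangular rule has shears, and Brenier rules do not.

Shear-free rules are plentiful in every dimension $d\ge2$. For $\J=\Sym_d^+$, every nonzero $X\in L_A$ has $\tr X^2>0$. Shears, and matrices that violate \eqref{eq:trans}, have $\tr X^2\le0$. Hence $\{H\,O(H):H\in\Sym_d^+\}$ is a shear-free rule for every smooth, or analytic, map $O:\Sym_d^+\to\mathrm{SO}(d)$ that is close enough to $I$ in the Whitney $C^1$ topology.

\section{\uppercase{Identifiability in the plane}}\label{sec:plane}

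\subsection{From Linear to Nonlinear Identifiability}

Call $\J$ a \emph{cone} if $\lambda\J=\J$ for all $\lambda>0$, so that the constraint does not depend on the unit of measurement. Our first result requires no smoothness of $\J$.

\begin{theorem}\label{thm:unique}
Let $\J\subset\GL_2^+$ be a connected cone. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\Sigma\in\Sym_2^+$, the map $A\mapsto A\Sigma A^\top$ is injective on $\J$.
\item[(ii)] $\tr(A^{-1}B)\ge2\sqrt{\det(A^{-1}B)}$ for all $A,B\in\J$.
\item[(iii)] $\F_\J$ is strongly identifiable for every $P_z\in\Pinf$.
\end{enumerate}
\end{theorem}

The proof also covers $C^1$ diffeomorphisms and priors with a positive, locally Lipschitz density. It is topological. An indeterminacy preserves a probability measure, so it is recurrent. By Brouwer's theory of plane homeomorphisms, a recurrent map other than the identity has positive fixed point index inside some curve. We show that (ii) forbids a positive index.

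\subsection{The Planar Rules}

Give each $A\in\GL_2^+$ the coordinates $r>0$, $\theta\in\R/2\pi\mathbb Z$ and $\omega\in\Sph^2_+$, the open upper unit hemisphere, defined by
\begin{equation}\label{eq:coords}
\begin{aligned}
(A_{11}+A_{22},\ A_{21}-A_{12})&=r(\cos\theta,\sin\theta),\\
(A_{11}-A_{22},\ A_{12}+A_{21},\ 2\sqrt{\det A})&=r\,\omega .
\end{aligned}
\end{equation}
Here $\theta$ is the angle of the rotation in the polar decomposition of $A$, and $\omega$ records the anisotropy. For $\Theta:\Sph^2_+\to\R$, put
\[
\J_\Theta=\{A\in\GL_2^+:\theta=\Theta(\omega)\bmod2\pi\}.
\]

\begin{proposition}\label{prop:param}
The planar rules that are cones are exactly the sets $\J_\Theta$ with $\Theta$ smooth and $|\nabla\Theta|\le1$ in the spherical metric. The rule is shear-free if and only if $|\nabla\Theta|<1$ everywhere.
\end{proposition}

This is the familiar description of achronal surfaces in anti-de Sitter space $\SL_2(\R)$ \citep{mess2007}, read as a statement about factor analysis. Brenier's rule is $\Theta=0$. The triangular rule is $\Theta=\arcsin\omega_2$, whose gradient has norm one everywhere.

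\subsection{New Universal Transports}

\begin{theorem}\label{thm:exist}
Let $\Theta$ be smooth with $\sup|\nabla\Theta|<1$. For all $P,Q\in\Pinf$ on $\R^2$ there is exactly one $f\in\F_{\J_\Theta}$ with $f_\#P=Q$. If the densities of $P_j,Q_j\in\Pinf$ converge in $C^1_{\rm loc}$ to those of $P,Q$, then the corresponding maps converge to $f$ locally uniformly.
\end{theorem}

Example \eqref{eq:curl} is $\Theta=\arcsin(\kappa\omega_3/2)$, for which $|\nabla\Theta|\le|\kappa|/2$. The next result shows that the theorem is not an instance of optimal transport for some other cost. Recall that a continuous optimal map of finite cost, for a continuous nonnegative cost $c$ and a fully supported source, has a $c$-cyclically monotone graph.

\begin{proposition}\label{prop:notot}
Let $\Theta$ be as in Theorem \ref{thm:exist}, and suppose that $\J_\Theta$ is not a Brenier rule. If every affine map in $\F_{\J_\Theta}$ has a $c$-cyclically monotone graph for a continuous cost $c$, then $c(z,x)=c_1(z)+c_2(x)$. Such a cost does not distinguish between couplings.
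\end{proposition}

With no cost to minimize, we construct $f$ directly. The unknown is the joint distribution function of $Z_1$ and $X_2$. \citet{shen2010} used this form of the partial Legendre transform for the quadratic cost. For a general rule it satisfies a fully nonlinear elliptic Dirichlet problem. The main difficulty is to show that the solution describes the graph of a map, with no folds. We do so by comparing it with a family of degenerate solutions that is the same for all densities.

\kword{Higher Dimensions} Split the coordinates of $\R^d$ into consecutive blocks. Require the Jacobian to be block lower triangular, with each diagonal block in a Brenier rule or, if it has size two, in a rule from Theorem \ref{thm:exist}. Applying uniqueness to one block at a time, with the earlier coordinates fixed, shows that this class is strongly identifiable for the standard Gaussian prior. Applying existence to the conditional laws fits every target whose leading marginals have smooth positive densities, provided smoothness of the generator is required only within each block. The new rules therefore give new models in every dimension $d\ge2$.

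\section{\uppercase{Rigidity in higher dimensions}}\label{sec:high}

\subsection{Shear-Free Rules}

One might hope for similar families of blocks of size three or more. Among analytic shear-free rules there are none.

\begin{theorem}\label{thm:rigid}
Let $d\ge3$, and let $\J$ be a real-analytic shear-free rule. The following are equivalent.
\begin{enumerate}
\item[(i)] $\F_\J$ is universal for some $P_z\in\Pinf$.
\item[(ii)] $\F_\J$ is universal and strongly identifiable for every $P_z\in\Pinf$.
\item[(iii)] $\J$ is a Brenier rule.
\end{enumerate}
If $\J$ is not a Brenier rule, then for any $P_z\in\Pinf$, every $Q\in\Pinf$ has arbitrarily small, smooth, compactly supported perturbations that $\F_\J$ cannot fit. This remains true if the prior may be chosen freely among the product measures in $\Pinf$.
\end{theorem}

The proof has three steps. A count of Taylor coefficients shows that each tangent space of a universal rule contains a matrix $v\xi^\top\ne0$ for every $\xi\neq0$. Linear algebra then shows that each tangent space is that of some Brenier rule. Finally, the integrability conditions force this Brenier rule to be the same at all points. The first and last steps follow the method of exterior differential systems \citep{bryant1991}. The second is close to a theorem of \citet{atkinson1983} on spaces of matrices of bounded rank, and we give a direct proof.

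\subsection{Convex Rules}

A rule is convex when the constraint survives the averaging of generators, as it does in the two classical examples. Convex rules can be classified whether or not they have shears. For $d=d_1+\dots+d_m$, let $\J_{d_1,\dots,d_m}$ consist of the block lower triangular matrices whose $i$th diagonal block lies in $\Sym_{d_i}^+$.

\begin{theorem}\label{thm:convex}
In every dimension, the convex rules are exactly the sets $C_1\J_{d_1,\dots,d_m}C_2$ with $\det(C_1C_2)>0$.
\end{theorem}

One block gives Brenier maps, and $d$ blocks give TMI maps. The other cases are iterated conditional Brenier maps \citep{carlier2016}. The proof is a reduction to a classification of matrix spaces by \citet{pazzis2013}.

\section{\uppercase{Conclusion}}

In the plane, a connected scale-invariant constraint is strongly identifiable as soon as it identifies factor analysis. The triangular and optimal transports lie in an infinite-dimensional family of rules, and all of its uniformly shear-free members are universal. In higher dimensions, universality is restrictive enough to single out Brenier's rule among the analytic shear-free ones. A new universal analytic rule there must have shears and must be non-convex, as the block rules of Section \ref{sec:plane} are.

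\subsection{Limitations and Societal Implications}

We have not classified non-convex rules with shears for $d\ge3$, and we do not know whether linear identifiability implies nonlinear identifiability there. Theorem \ref{thm:exist} leaves out the case $\sup|\nabla\Theta|=1$. Theorem \ref{thm:rigid} concerns exact fits by smooth generators, and does not exclude approximation in a weak topology. The constraints are of first order and do not vary with position, and we give no finite-sample rates. Finally, different rules assign different latent codes to the same data. Strong identifiability makes the codes reproducible, but it does not give them a causal meaning. This matters when they are used in decisions about people.

\begin{thebibliography}{99}\small
\bibitem[Anderson and Rubin(1956)]{anderson1956} T.~W. Anderson and H.~Rubin. Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symposium}, vol.~5, 1956.
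\bibitem[Astala et~al.(2009)]{aim2009} K.~Astala, T.~Iwaniec and G.~Martin. \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}. Princeton University Press, 2009.
\bibitem[Astala et~al.(2017)]{acfjk2017} K.~Astala, A.~Clop, D.~Faraco, J.~J\"a\"askel\"ainen and A.~Koski. Nonlinear Beltrami operators, Schauder estimates and bounds for the Jacobian. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 34, 2017.
\bibitem[Atkinson(1983)]{atkinson1983} M.~D. Atkinson. Primitive spaces of matrices of bounded rank II. \emph{J. Austral. Math. Soc. Ser. A}, 34, 1983.
\bibitem[Backhoff et~al.(2017)]{backhoff2017} J.~Backhoff, M.~Beiglb\"ock, Y.~Lin and A.~Zalashko. Causal transport in discrete time and applications. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem[Baptista et~al.(2026)]{baptista2026} R.~Baptista, B.~Bloem-Reddy and B.~Hosseini. Transport for conditional sampling: foundations and applications. arXiv:2611.01436, 2026.
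\bibitem[Brenier(1991)]{brenier1991} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 1991.
\bibitem[Bryant et~al.(1991)]{bryant1991} R.~Bryant, S.-S. Chern, R.~Gardner, H.~Goldschmidt and P.~Griffiths. \emph{Exterior Differential Systems}. Springer, 1991.
\bibitem[Buchholz et~al.(2022)]{buchholz2022} S.~Buchholz, M.~Besserve and B.~Sch\"olkopf. Function classes for identifiable nonlinear independent component analysis. \emph{NeurIPS}, 2022.
\bibitem[Carlier et~al.(2010)]{carlier2010} G.~Carlier, A.~Galichon and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.}, 41, 2010.
\bibitem[Carlier et~al.(2016)]{carlier2016} G.~Carlier, V.~Chernozhukov and A.~Galichon. Vector quantile regression: an optimal transport approach. \emph{Ann. Statist.}, 44, 2016.
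\bibitem[Cordero-Erausquin and Figalli(2019)]{cordero2019} D.~Cordero-Erausquin and A.~Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.}, 39, 2019.
\bibitem[De~Lara and Ganassali(2025)]{delara2025} L.~De~Lara and L.~Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027, 2025.
\bibitem[de~Seguins~Pazzis(2013)]{pazzis2013} C.~de~Seguins~Pazzis. Large affine spaces of non-singular matrices. \emph{Trans. Amer. Math. Soc.}, 365, 2013.
\bibitem[Franks(1988)]{franks1988} J.~Franks. Generalizations of the Poincar\'e--Birkhoff theorem. \emph{Ann. of Math.}, 128, 1988.
\bibitem[Geweke and Zhou(1996)]{geweke1996} J.~Geweke and G.~Zhou. Measuring the pricing error of the arbitrage pricing theory. \emph{Rev. Financial Studies}, 9, 1996.
\bibitem[Gilbarg and Trudinger(2001)]{gt2001} D.~Gilbarg and N.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
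\bibitem[Gresele et~al.(2021)]{gresele2021} L.~Gresele, J.~von K\"ugelgen, V.~Stimper, B.~Sch\"olkopf and M.~Besserve. Independent mechanism analysis, a new concept? \emph{NeurIPS}, 2021.
\bibitem[McCann(1995)]{mccann1995} R.~McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 80, 1995.
\bibitem[Mess(2007)]{mess2007} G.~Mess. Lorentz spacetimes of constant curvature. \emph{Geom. Dedicata}, 126, 2007.
\bibitem[Minty(1962)]{minty1962} G.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.
\bibitem[Shen and Zheng(2010)]{shen2010} Y.~Shen and W.~Zheng. On Monge--Kantorovich problem in the plane. \emph{C. R. Math. Acad. Sci. Paris}, 348, 2010.
\bibitem[\v{S}ver\'ak(1993)]{sverak1993} V.~\v{S}ver\'ak. On Tartar's conjecture. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 10, 1993.
\bibitem[Wang et~al.(2021)]{wang2021} Y.~Wang, D.~Blei and J.~Cunningham. Posterior collapse and latent variable non-identifiability. \emph{NeurIPS}, 2021.
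\bibitem[Xi and Bloem-Reddy(2023)]{xi2023} Q.~Xi and B.~Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. \emph{AISTATS}, 2023. arXiv:2206.00801.
\bibitem[Zheng et~al.(2022)]{zheng2022} Y.~Zheng, I.~Ng and K.~Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{\uppercase{Definitions and preliminaries}}\label{app:prelim}

\subsection{Plane Homeomorphisms}

We use the following form of Brouwer's lemma on translation arcs.

\begin{theorem}[{\citealp[Prop.~1.3]{franks1988}}]\label{thm:franks}
Let $\phi$ be an orientation-preserving homeomorphism of $\R^2$. Suppose that an open disc $U$ satisfies $\phi(U)\cap U=\emptyset$ and $\phi^n(U)\cap U\ne\emptyset$ for some $n\ge2$. Then there is a positively oriented Jordan curve, free of fixed points, along which $\phi(z)-z$ has winding number $1$.
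\end{theorem}

\subsection{Quasiregular Maps}

A continuous map $g\in W^{1,2}_{\rm loc}$ from a plane domain to $\R^2$ is \emph{$K$-quasiregular} if $|Dg|^2\le K\det Dg$ a.e. It is \emph{quasiconformal} if it is also injective. The following facts are standard \citep{aim2009}.
\begin{itemize}
\item A nonconstant quasiregular map is open and discrete, with positive local degrees. So if it is continuous on a closed square, a point off the image of the boundary has no more preimages than its winding number.
\item A locally bounded family of $K$-quasiregular maps is locally bounded in $W^{1,2}$ and in a H\"older norm.
\item Inverses and compositions of quasiconformal maps are quasiconformal. A locally uniform limit of $K$-quasiconformal maps is injective or constant.
\item A quasiconformal map between Jordan domains extends to a homeomorphism of the closures.
\item A complex function in $W^{1,2}_{\rm loc}$ with $|\bar\partial g|\le k|\partial g|+C$, where $k<1$, is continuous.
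\end{itemize}

\begin{theorem}[{\citealp[Thms.~1.1 and 1.2]{acfjk2017}}]\label{thm:beltrami}
Suppose that $\mathcal H(y,0)=0$ and that, for some $k<1$ and $\alpha\in(0,1)$,
\[
|\mathcal H(y,\zeta)-\mathcal H(y',\zeta')|\le C|y-y'|^\alpha(|\zeta|+|\zeta'|)+k|\zeta-\zeta'| .
\]
Then every $W^{1,2}_{\rm loc}$ solution of $\bar\partial g=\mathcal H(y,\partial g)$ is $C^{1,\alpha'}_{\rm loc}$ for some $\alpha'=\alpha'(k,\alpha)>0$, with interior estimates in terms of $C,k,\alpha$ and $\|Dg\|_{L^2}$. If $g$ is injective, then $\det Dg>0$ everywhere.
\end{theorem}

\subsection{Spaces of Matrices}

\begin{theorem}[\citealp{pazzis2013}]\label{thm:pazzis}
Let $N$ be a linear space of real $d\times d$ matrices, of dimension $d(d-1)/2$, in which no matrix has a nonzero real eigenvalue. Then there are square matrices $P_1,\dots,P_m$, with $x^\top P_ix\ne0$ for $x\ne0$, such that $N$ is conjugate to the space of all block triangular matrices whose $i$th diagonal block is $P_i$ times a skew-symmetric matrix.
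\end{theorem}

\section{\uppercase{Proofs}}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:unique}}

\begin{proof}
Linear maps and Gaussian priors show that (iii) implies (i).

Assume (i). The function $\tr(A^{-1}B)/\sqrt{\det(A^{-1}B)}$ is continuous on the connected set $\J\times\J$ and equals $2$ on the diagonal. If (ii) fails, it therefore takes a value in $(-2,2)$. After rescaling $B$, the matrix $M=A^{-1}B$ has determinant $1$ and $|\tr M|<2$. It is then conjugate to a nontrivial rotation, so $M\Sigma M^\top=\Sigma$ for some $\Sigma\in\Sym_2^+$. This gives $A\Sigma A^\top=B\Sigma B^\top$ with $A\ne B$, contrary to (i).

Assume (ii). Let $f_a,f_b\in\F_\J$ push $P_z$, with density $p$, to the same law. Then $\phi=f_b^{-1}\circ f_a$ preserves $P_z$ and orientation, and $\det D\phi=p/(p\circ\phi)$. Since $D\phi(z)=Df_b(\phi(z))^{-1}Df_a(z)$, condition (ii) gives $\tr D\phi\ge2\sqrt{\det D\phi}$. Put $h=\phi-\id$. On every bounded set,
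\begin{equation}\label{eq:deth}
\det Dh=\det D\phi-\tr D\phi+1\le\Big(\sqrt{p/(p\circ\phi)}-1\Big)^2\le C|h|^2,
\end{equation}
because $p$ is positive and locally Lipschitz.

Suppose that $\phi\ne\id$. Then some open disc $U$ is disjoint from $\phi(U)$. As $P_z(U)>0$, Poincar\'e recurrence gives $\phi^n(U)\cap U\ne\emptyset$ for some $n\ge2$. By Theorem \ref{thm:franks}, there is a Jordan domain $\Omega$ on which $h$ has degree $1$ at the value $0$. For $0<\varepsilon<\min_{\partial\Omega}|h|$, the integral formula for the degree and \eqref{eq:deth} give
\[
1=\frac1{\pi\varepsilon^2}\int_{\Omega\cap\{|h|<\varepsilon\}}\det Dh\ \le\ \frac C\pi\operatorname{Leb}\big(\Omega\cap\{0<|h|<\varepsilon\}\big).
\]
The right side tends to $0$ with $\varepsilon$, which is a contradiction. Hence $f_a=f_b$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:param}}

Write $A=\left(\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right)$ and $m=\sqrt{\det A}$. Expanding \eqref{eq:coords} for two matrices gives
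\begin{equation}\label{eq:pairing}
ae'+a'e-bc'-b'c-2mm'=\tfrac12rr'\big(\cos(\theta-\theta')-\omega\cdot\omega'\big).
\end{equation}

\begin{proof}
The pair $(\theta,\omega)$ is a diffeomorphism from $\SL_2$ onto $\R/2\pi\mathbb Z\times\Sph_+^2$. On $\SL_2$ the left side of \eqref{eq:pairing} is $-\det(A-A')$. So a tangent vector $AX$, with $\tr X=0$, satisfies
\[
\det X=\tfrac14r^2\big(\dot\theta^2-|\dot\omega|^2\big).
\]
A nonzero $X$ solves $X\Sigma+\Sigma X^\top=0$ for some $\Sigma\in\Sym_2^+$ exactly when $\tr X=0$ and $\det X>0$. It is a shear exactly when $\tr X=\det X=0$. For a cone $\J$, condition \eqref{eq:trans} therefore says that $|\dot\theta|\le|\dot\omega|$ on the tangent vectors of $\J\cap\SL_2$. Being shear-free says that the inequality is strict on nonzero vectors.

It follows that $\J_\Theta$ is a rule when $|\nabla\Theta|\le1$, and is shear-free exactly when $|\nabla\Theta|<1$. Conversely, let $\J$ be a rule and a cone. The projection $\omega$ is a local diffeomorphism on the closed connected surface $\J\cap\SL_2$. Every smooth path in $\Sph^2_+$ lifts, because $|\dot\theta|\le|\dot\omega|$ keeps a partial lift in a compact set. So the projection is a covering of a simply connected surface, and hence a diffeomorphism.
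\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}

Uniqueness follows from Theorem \ref{thm:unique} and Proposition \ref{prop:param}. For existence, we rewrite the constraint as an elliptic system, solve it on a square, and let the square grow. Write $\J=\J_\Theta$ and $k=\sup|\nabla\Theta|<1$.

\kword{A Chart for the Rule} Extend $\Theta$ continuously to the equator, and then evenly in $\omega_3$. The result is $k$-Lipschitz on $\Sph^2$. By the intermediate value theorem, it takes equal values at two antipodal points of the equator. Rotating the latent and observed spaces adds an arbitrary constant to $\theta$ and, independently, rotates $\omega$ about the third axis. We may therefore assume that $\Theta(\pm1,0,0)=0$. In particular,
\begin{equation}\label{eq:angle}
|\Theta|\le k\pi/2 .
\end{equation}

\begin{lemma}\label{lem:chart}
There is a set $\Gamma\subset\R^3$, with points written $(\tau,\beta,\gamma)$, that has the following properties.
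\begin{enumerate}
\item[(a)] A matrix $A=\left(\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right)\in\GL_2^+$ lies in $\J$ if and only if $e>0$ and $(\sqrt{\det A},b,c)/e\in\Gamma$.
\item[(b)] For some $\delta>0$, the difference of any two points of $\Gamma$ satisfies
\begin{equation}\label{eq:elliptic}
(\Delta\tau)^2+\Delta\beta\,\Delta\gamma\ge\delta\big((\Delta\tau)^2+(\Delta\beta)^2+(\Delta\gamma)^2\big).
\end{equation}
\item[(c)] $\Gamma=\{\frac{\beta-\gamma}2=H(\tau,\frac{\beta+\gamma}2)\}$, where $H:\R^2\to\R$ has Lipschitz constant less than $1$, satisfies $H(0)=0$, and is smooth on $\{\tau>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\omega\in\Sph^2$, put
\[
a=\tfrac{\cos\Theta+\omega_1}2,\quad e=\tfrac{\cos\Theta-\omega_1}2,\quad b=\tfrac{\omega_2-\sin\Theta}2,\quad c=\tfrac{\omega_2+\sin\Theta}2,\quad m=\tfrac{\omega_3}2 .
\]
Then $ae-bc=m^2$, and \eqref{eq:pairing} holds with $r=r'=1$. For $\omega_3>0$ these are the matrices of $\J$ with $r=1$.

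Let $\rho$ be the distance from $\omega$ to $(1,0,0)$. We have $|\Theta|\le k\rho$, and $\cos k\rho-\cos\rho\gtrsim\rho^2$ on $[0,\pi]$, with constants depending only on $k$. So $e\asymp\rho^2$. Put $n=(m,b,c)$ and $\Gamma=\{n/e:\rho>0\}$. Then (a) holds.

Take two points at distance $\ell$, with $\rho\le\rho'$. By \eqref{eq:pairing} and $m^2+bc=ae$,
\[
(\Delta\tau)^2+\Delta\beta\,\Delta\gamma=\frac{\cos(\Theta-\Theta')-\cos\ell}{2ee'}\gtrsim\frac{\ell^2}{(\rho\rho')^2}.
\]
Also $|n|\lesssim\rho$, $|n-n'|\lesssim\ell$ and $|e-e'|\lesssim\rho'\ell$. Hence
\[
\Big|\frac ne-\frac{n'}{e'}\Big|\le\frac{|n-n'|}{e'}+\frac{|n|\,|e-e'|}{ee'}\lesssim\frac{\ell}{\rho\rho'},
\]
which proves (b).

Note that $\Delta\beta\Delta\gamma=(\Delta\frac{\beta+\gamma}2)^2-(\Delta\frac{\beta-\gamma}2)^2$. So the continuous map $\omega\mapsto(\tau,\frac{\beta+\gamma}2)$ is injective on the punctured sphere. Its norm is $\sin\rho/(2e)$, so it is proper. By invariance of domain it is onto $\R^2$. This defines $H$, and \eqref{eq:elliptic} bounds its Lipschitz constant by $\sqrt{1-\delta}$. The point $\omega=(-1,0,0)$ gives $0\in\Gamma$. Finally, $\Gamma\cap\{\tau>0\}$ is the image of the smooth surface $\J\cap\SL_2$ under the chart $A\mapsto(1,b,c)/e$ of $\SL_2\cap\{e>0\}$. A Lipschitz graph that is a smooth surface is a smooth graph.
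\end{proof}

\kword{The System} Let $p,q$ be positive smooth densities. We parametrize the graph of the unknown map by $y=(s,t)=(z_1,x_2)$. For a map $g=(g_1,g_2)$ of $y$, put
\[
z(y)=(s,g_2(y)),\qquad x(y)=(g_1(y),t),\qquad \sigma(y)=\sqrt{p(z(y))/q(x(y))},
\]
and consider the system
\begin{equation}\label{eq:system}
Dg=\begin{pmatrix}\sigma\tau&\beta\\-\gamma&\tau/\sigma\end{pmatrix},\qquad(\tau,\beta,\gamma)(y)\in\Gamma .
\end{equation}
Where $g$ is $C^1$ and $\tau>0$, both $z$ and $x$ are local diffeomorphisms. By Lemma \ref{lem:chart}(a), the map $f=x\circ z^{-1}$ then satisfies
\begin{equation}\label{eq:Df}
Df=\frac\sigma\tau\begin{pmatrix}\tau^2+\beta\gamma&\beta\\\gamma&1\end{pmatrix}\in\J,\qquad\det Df=\sigma^2=\frac p{q\circ f}.
\end{equation}

We must therefore exclude $\tau=0$. Each point $(0,\beta_0,\gamma_0)\in\Gamma$ gives a linear solution of \eqref{eq:system}, whatever the densities are. We call the difference
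\[
g^*(s,t)=g(s,t)-(\beta_0t,\,-\gamma_0s)
\]
a \emph{tilt} of $g$. Since $0\in\Gamma$, the map $g$ is one of its own tilts. By \eqref{eq:elliptic}, all tilts of a solution are quasiregular, with a constant that depends only on $\delta$ and on upper and lower bounds for $\sigma$. This use of a sign condition on determinants of differences is standard for planar differential inclusions \citep{sverak1993}.

\begin{lemma}\label{lem:nofold}
A continuous $W^{1,2}_{\rm loc}$ solution of \eqref{eq:system} has a locally H\"older derivative. The estimates are uniform over locally bounded families of solutions, and over densities that are locally uniformly Lipschitz, bounded and bounded below. If all tilts are injective, then $\tau$ vanishes nowhere.
\end{lemma}

\begin{proof}
We work locally. The map $g$ is quasiregular, so $g$ and $\sigma$ are H\"older. Fix a tilt, and for each value of $\sigma$ consider the matrices
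\[
\begin{pmatrix}\sigma\tau&\beta-\beta_0\\\gamma_0-\gamma&\tau/\sigma\end{pmatrix},\qquad(\tau,\beta,\gamma)\in\Gamma .
\]
By \eqref{eq:elliptic}, the anticonformal part of a difference of two of them is at most $k_1<1$ times its conformal part. So the conformal part $\zeta$ is a bi-Lipschitz function on $\Gamma\cong\R^2$, and is therefore onto $\mathbb C$. The anticonformal part is a $k_1$-Lipschitz function $\mathcal H_\sigma(\zeta)$, with $\mathcal H_\sigma(0)=0$.

Replacing $\sigma$ by $\sigma'$ moves each matrix by $O(|\sigma-\sigma'|\,|\tau|)$, and $|\tau|\lesssim|\zeta|$. Hence $|\mathcal H_\sigma(\zeta)-\mathcal H_{\sigma'}(\zeta)|\lesssim|\sigma-\sigma'|\,|\zeta|$. Thus Theorem \ref{thm:beltrami} applies to the equation $\bar\partial g^*=\mathcal H_{\sigma(y)}(\partial g^*)$, and gives the regularity. As $\Gamma$ is closed, \eqref{eq:system} holds at every point.

If $\tau(y_0)=0$, take $(\beta_0,\gamma_0)=(\beta,\gamma)(y_0)$. Then $Dg^*(y_0)=0$. By Theorem \ref{thm:beltrami}, this tilt is not injective.
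\end{proof}

Call a $C^1$ diffeomorphism $f$ between plane domains \emph{admissible} if it has two properties. First, its graph is parametrized by a $C^1$ solution of \eqref{eq:system} with $\tau>0$ and injective tilts. Second, the difference of any two points of its graph satisfies
\begin{equation}\label{eq:cone}
|\Delta z|+\lambda|\Delta x|\le C_0\,|\Delta z+\lambda\Delta x|\qquad\text{for all }\lambda>0,
\end{equation}
where $C_0=3/\cos(k\pi/2)$.

\begin{lemma}\label{lem:square}
Let $D=(-R,R)^2$, and let $p,q$ be probability densities on $D$ that are smooth and positive on $\overline D$. There is an admissible $f:D\to D$ that transports $p$ to $q$, and $\id+f$ maps $D$ onto $2D$.
\end{lemma}

\begin{proof}
\emph{Step 1: a Dirichlet problem.} Extend $p$ and $q$ to smooth positive functions on $\R^2$ that are constant outside a compact set. Put
\[
\mathsf P(s,v)=\int_{-R}^vp(s,v')\,dv',\qquad \mathsf Q(v,t)=\int_{-R}^vq(v',t)\,dv' .
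\]
The derivatives $\mathsf P_s$ and $\mathsf Q_t$ are bounded. For $u\in W^{2,2}(D)$, define $g\in W^{1,2}(D)$ by $\mathsf P(s,g_2)=u_s$ and $\mathsf Q(g_1,t)=u_t$. Then $Dg$ has the matrix form in \eqref{eq:system}, with
\[
\tau=\frac{u_{st}}{\sqrt{pq}},\qquad\beta=\frac{u_{tt}-\mathsf Q_t}{q},\qquad\gamma=-\frac{u_{ss}-\mathsf P_s}{p}.
\]
Here $p,\mathsf P_s$ are evaluated at $z(y)$, and $q,\mathsf Q_t$ at $x(y)$. The system becomes the scalar equation
\begin{equation}\label{eq:scalar}
F(y,Du,D^2u):=\tfrac{\beta-\gamma}2-H\big(\tau,\tfrac{\beta+\gamma}2\big)=0 .
\end{equation}
We impose $u=u_0$ on $\partial D$, where $u_0(s,t)=\int_{-R}^s\mathsf P(s',R)\,ds'\cdot\int_{-R}^t\mathsf Q(R,t')\,dt'$.

Changing the Hessian by $N$ changes $F$ by $\tr(MN)$, where
\[
M=\frac12\begin{pmatrix}(1+h_2)/p&-h_1/\sqrt{pq}\\-h_1/\sqrt{pq}&(1-h_2)/q\end{pmatrix},\qquad|(h_1,h_2)|\le\operatorname{Lip}H<1 .
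\]
The eigenvalues of $M$ lie in a fixed compact subinterval of $(0,\infty)$. Write $N^\circ=(N_{11}-N_{22},2N_{12})$. Then $2\tr(MN)=\tr M\tr N+M^\circ\cdot N^\circ$, and $|M^\circ|\le k_2\tr M$ for a fixed $k_2<1$. So \eqref{eq:scalar} can be solved for the Laplacian:
\[
\nabla^2u:=u_{ss}+u_{tt}=G\big(y,Du,(D^2u)^\circ\big).
\]
The function $G$ is continuous and $k_2$-Lipschitz in its last argument, and $G(y,\xi,0)$ is bounded.

We use the classical Cordes--Campanato argument. On $V=W^{2,2}\cap W^{1,2}_0(D)$, sine series show that $\nabla^2:V\to L^2$ is an isomorphism and that $\|(D^2w)^\circ\|_2=\|\nabla^2w\|_2$. For fixed $\tilde u\in W^{1,2}(D)$, the map
\[
w\mapsto(\nabla^2)^{-1}\big[G\big(y,D\tilde u,(D^2u_0+D^2w)^\circ\big)-\nabla^2u_0\big]
\]
is therefore a $k_2$-contraction of $V$ in the norm $\|\nabla^2w\|_2$. Its fixed point $w(\tilde u)$ is bounded in $V$, independently of $\tilde u$. It is continuous in $\tilde u$ by dominated convergence. So $\tilde u\mapsto u_0+w(\tilde u)$ is a continuous map of $W^{1,2}(D)$ with relatively compact range. Schauder's theorem gives a solution $u=u_0+w$.

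The inequality $|\nabla^2w|\le k_2|(D^2w)^\circ|+C$ persists when $w$ is extended to $\R^2$ by odd reflections. It says that $w_s-iw_t$ satisfies $|\bar\partial\,\cdot\,|\le k_2|\partial\,\cdot\,|+C$. Hence $Du$ and $g$ are continuous on $\overline D$. Differentiating the boundary condition along the sides gives
\[
g_1(\pm R,t)=\pm R,\qquad g_2(s,\pm R)=\pm R .
\]

\emph{Step 2: the tilts are injective.} This step follows the pattern of the Rad\'o--Kneser--Choquet theorem. On $\partial D$, the map $g$ is homotopic to the identity within the four lines that contain the sides. Off these lines its winding number is therefore $1$ inside $D$ and $0$ outside. So the open set $g(D)$ lies in the union of $D$ and the lines, and hence in $D$. Each point of $D$ has exactly one preimage. Thus $g$ is a quasiconformal map of $D$ onto itself, and a homeomorphism of $\overline D$. It fixes the corners, so it is strictly increasing along each side.

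For any other tilt, \eqref{eq:elliptic} gives $\beta_0\gamma_0>0$, so $\beta_0\neq0$. Follow $g_1^*=g_1-\beta_0t$ counterclockwise around $\partial D$. It increases strictly on the bottom side and decreases strictly on the top side. It increases strictly on one vertical side and decreases strictly on the other. So $\partial D$ splits into two arcs on which $g_1^*$ is strictly monotone. The curve $g^*(\partial D)$ is thus a union of two graphs. It is nowhere dense, and its winding numbers lie in $\{-1,0,1\}$. Points off the curve have at most one preimage, and since $g^*$ is open, it is injective on $D$.

\emph{Step 3: the transport.} By Lemma \ref{lem:nofold}, $g$ is $C^1$ in $D$ and $\tau\ne0$. The function $g_1$ runs from $-R$ to $R$ along horizontal segments, so $\tau>0$. Thus $g_1$ is strictly increasing in $s$, and $g_2$ is strictly increasing in $t$. It follows that $z$ and $x$ are homeomorphisms of $\overline D$ and diffeomorphisms of $D$. By \eqref{eq:Df}, $f=x\circ z^{-1}$ transports $p$ to $q$. It maps each side increasingly onto itself.

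For $A\in\J$, the coordinate $r$ is the sum of the singular values. So \eqref{eq:angle} gives $\tr A\ge c_k\|A\|$ with $c_k=\cos(k\pi/2)$, and
\[
\|(I+A)^{-1}\|=\frac{\|I+A\|}{1+\tr A+\det A}\le\frac1{c_k}.
\]
This applies to $A=\lambda Df$ for every $\lambda>0$. The map $\id+\lambda f$ has positive Jacobian determinant and takes $\partial D$ homeomorphically onto the boundary of $(1+\lambda)D$. By degree, it is a diffeomorphism onto that square. The square is convex, so the inverse is $(1/c_k)$-Lipschitz. This gives $|\Delta z|\le|\Delta z+\lambda\Delta x|/c_k$, and \eqref{eq:cone} follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $f_j$ be admissible maps that transport probability densities $p_j$ to $q_j$. Suppose that each compact set eventually lies in the domain of $f_j$, its range, and the range of $\id+f_j$. Suppose that $p_j\to p$ and $q_j\to q$ in $C^1_{\rm loc}$, where $p,q$ are the densities of $P,Q\in\Pinf$. Then a subsequence converges locally uniformly to an admissible $f\in\F_\J$ with $f_\#P=Q$, and $\id+f$ is onto $\R^2$.
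\end{lemma}

\begin{proof}
As in \citet{minty1962}, parametrize the graph of $f_j$ by $w=z+x$, and write it as $(Z_j(w),X_j(w))$. By \eqref{eq:cone}, these maps are uniformly Lipschitz. The densities converge in $L^1$ by Scheff\'e's lemma. So a fixed ball eventually has mass greater than $1/2$ under both $p_j$ and $q_j$, and the graphs meet a fixed bounded set. Along a subsequence, $(Z_j,X_j)\to(Z,X)$ locally uniformly on $\R^2$. The limit satisfies \eqref{eq:cone} and $Z+X=\id$.

The couplings induced by the $f_j$ are tight. Any limit point is a coupling of $P$ and $Q$ that is supported on $\{(z,x):z=Z(z+x)\}$. Hence $Z$ and $X$ have dense ranges.

Both maps are proper. Otherwise, say, $Z(w_n)\to z_0$ while $|X(w_n)|\to\infty$ and $X(w_n)/|X(w_n)|\to\nu$. Apply \eqref{eq:cone} to $w_n$ and a fixed $w$, with $\lambda=1/|X(w_n)|$. In the limit, $1\le C_0|z_0+\nu-Z(w)|$ for every $w$, which contradicts density. The argument for $X$ is symmetric.

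The map $Y_j=(Z_{j,1},X_{j,2})$ is the inverse of $\id+g_j$. Since $\tau>0$,
\[
\det(I+Dg_j)\ge1+\det Dg_j\gtrsim|I+Dg_j|^2
\]
wherever $\sigma$ is bounded above and below. On each fixed disc of $w$, such bounds hold uniformly for large $j$. There the maps $Y_j$, and $g_j^*\circ Y_j$ for each tilt, are uniformly quasiconformal. Their limits are not constant on $\R^2$, since otherwise $Z_1$ or $Z_2+\gamma_0Z_1$ would be constant. So the limits are injective on every large disc, and hence on $\R^2$.

If injective continuous plane maps converge locally uniformly to an injective map, their inverses converge locally uniformly on its range. With $Y=\lim Y_j$, this gives $g_j\to g:=Y^{-1}-\id$ on the domain $Y(\R^2)$. By Lemma \ref{lem:nofold}, the convergence is in $C^1_{\rm loc}$. Thus $g$ solves \eqref{eq:system} for $p,q$, with $\tau\ge0$ and injective tilts. A second use of Lemma \ref{lem:nofold} gives $\tau>0$.

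Now $Z=z\circ Y$ and $X=x\circ Y$ are proper local homeomorphisms of $\R^2$, and so are homeomorphisms. Therefore $f=X\circ Z^{-1}=\lim f_j$ is an admissible diffeomorphism of $\R^2$, and $\id+f=Z^{-1}$ is onto. By \eqref{eq:Df}, $Df\in\J$ and $f_\#P=Q$.

It remains to show smoothness. By \eqref{eq:system}, the form $\mathsf P(s,g_2)\,ds+\mathsf Q(g_1,t)\,dt$ is closed, for any fixed lower limit in the integrals defining $\mathsf P$ and $\mathsf Q$. Its local primitives have H\"older second derivatives and solve \eqref{eq:scalar}. That equation is smooth and elliptic where $\tau>0$. So the primitives are smooth \citep[Lemma 17.16]{gt2001}, and so are $g$ and $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Apply Lemma \ref{lem:square} to the normalized restrictions of $P$ and $Q$ to $(-j,j)^2$, and then apply Lemma \ref{lem:limit}. This gives $f$. By uniqueness, every map given by the theorem is admissible, with $\id+f$ onto. So Lemma \ref{lem:limit} also applies to the maps from $P_j$ to $Q_j$. Each of their subsequences has a further subsequence that converges to $f$.
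\end{proof}

\subsection{Proof of Proposition \ref{prop:notot}}

The following lemma holds in every dimension.

\begin{lemma}\label{lem:definite}
If $\J$ is a shear-free rule and $C\J\subset\Sym_d$ for an invertible $C$, then $\J$ is a Brenier rule.
\end{lemma}

\begin{proof}
The set $C\J$ is open, closed and connected in the invertible symmetric matrices. So it consists of all such matrices of one signature. If $H=CA$ were indefinite, there would be $\xi\neq0$ with $\xi^\top H^{-1}\xi=0$. Then $H^{-1}\xi\xi^\top$ would be a shear in $L_A=H^{-1}\Sym_d$. Hence $\J=\pm C^{-1}\Sym_d^+$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:notot}]
Every hyperplane of $2\times2$ matrices has the form $\{A:CA\in\Sym_2\}$ with $C\neq0$. Suppose that one contains $\J_\Theta$. By dimension, it is then the tangent space at every point. If $Cv=0$ for some $v\ne0$, it contains all matrices $v\xi^\top$, so each $L_A$ contains a shear. If $C$ is invertible, Lemma \ref{lem:definite} shows that $\J_\Theta$ is a Brenier rule. Both cases are excluded, so $\J_\Theta$ spans all $2\times2$ matrices.

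The family of graphs of the maps $z\mapsto Az+b$, with $A\in\J_\Theta$, is invariant under translations of $\R^2\times\R^2$. The hypothesis therefore passes to any mollification $\tilde c$ of $c$. Cyclical monotonicity says that $\sum_i[\tilde c(z_{i+1},x_i)-\tilde c(z_i,x_i)]\ge0$ for every cycle of points on one graph. Take ever finer cycles on a closed curve, in both directions. This shows that $\nabla_z\tilde c(z,Az+b)\cdot dz$ is closed, so $D^2_{zx}\tilde c(z,Az+b)\,A$ is symmetric.

As $b$ is arbitrary, $D^2_{zx}\tilde c(z,x)A$ is symmetric for all $z,x$ and all $A\in\J_\Theta$, and hence for all matrices $A$. So $D^2_{zx}\tilde c=0$, that is, $\tilde c(z,x)=\tilde c(z,0)+\tilde c(0,x)-\tilde c(0,0)$. Now let $\tilde c\to c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

Throughout, $d\ge3$. Call a linear space of $d\times d$ matrices \emph{full} if, for every $\xi\ne0$, it contains $v\xi^\top$ for some $v\ne0$.

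\begin{lemma}\label{lem:full}
A full space $L$ of dimension $d(d+1)/2$ that contains no shear equals $B\,\Sym_d$ for some invertible $B$.
\end{lemma}

\begin{proof}
For a unit vector $\xi$, the space $\{v:v\xi^\top\in L\}$ is nonzero and meets $\xi^\perp$ trivially. So it is a line, and it contains exactly one unit vector $v(\xi)$ with $\xi\cdot v(\xi)>0$. These lines are the kernels of a smooth family of linear maps of constant rank, so $v(\xi)$ is smooth. It is homotopic to the identity of the sphere, and is therefore onto. By Sard's theorem it is a local diffeomorphism near some point.

Choose bases separately for $\xi$ and for $v$. Near that point we may write $\xi\propto(1,t)$ and $v\propto(1,\psi(t))$, with $t\in\R^{d-1}$, $\psi(0)=0$ and $D\psi(0)=I$. The entries of $(1,\psi(t))(1,t)^\top$ span the function space
\[
E=\operatorname{span}\{1,\ t_i,\ \psi_j,\ t_i\psi_j\}.
\]
These matrices lie in $L$, so $\dim E\le d(d+1)/2$. This is the dimension of the polynomials of degree at most two in $t$. Taylor expansion at $0$ maps $E$ onto those polynomials, so it is injective on $E$. In other words, an element of $E$ that is $O(|t|^3)$ vanishes identically.

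This gives $t_i\psi_j=t_j\psi_i$. The quadratic Taylor terms $Q_j$ of the $\psi_j$ then satisfy $t_iQ_j=t_jQ_i$. As $d-1\ge2$, it follows that $Q_j=\ell(t)t_j$ for a single linear form $\ell$. Now $(1-\ell)\psi_j-t_j$ lies in $E$ and is $O(|t|^3)$, so it vanishes. Thus $v\propto(1-\ell(t),t)$, which is an invertible linear image of $(1,t)$.

In the original bases, $B\xi\xi^\top\in L$ for an invertible $B$ and an open set of $\xi$. These matrices span $B\,\Sym_d$, which has the same dimension as $L$.
\end{proof}

\begin{lemma}\label{lem:integrate}
A shear-free rule whose tangent spaces are all full is a Brenier rule.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:full}, each $A\in\J$ has an invertible $G$ with $G\,T_A\J=\Sym_d$. Only scalar matrices $M$ satisfy $M\,\Sym_d\subset\Sym_d$, so the solutions of the linear condition $G\,T_A\J\subset\Sym_d$ form a line. As $\J$ is contractible, we can choose $G$ smoothly on $\J$.

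The one-form $\vartheta=G\,dA$ identifies each tangent space with $\Sym_d$. Put $\chi=dG\,G^{-1}$. Then $d\vartheta=\chi\wedge\vartheta$ takes symmetric values, that is,
\[
\chi(X)Y-\chi(Y)X\in\Sym_d\qquad\text{for all }X,Y\in\Sym_d .
\]
For $X=xx^\top$ and $Y=yy^\top$, with $x,y$ linearly independent, this is the identity of bivectors
\begin{equation}\label{eq:bivector}
\chi(X)y\wedge y=\chi(Y)x\wedge x .
\end{equation}
Wedging with $x$ shows that $\chi(X)y\in\operatorname{span}(x,y)$. Replacing $y$ by $y+x$ shows that $\chi(X)x$ lies in each of these planes, and hence in $\R x$. So $\chi(X)$ acts on $\R^d/\R x$ with every vector as an eigenvector. Therefore $\chi(xx^\top)$ is a scalar matrix plus $x\,\eta(x)^\top$, for a unique continuous $\eta$.

Substituting in \eqref{eq:bivector} gives $\eta(x)\cdot y=-\eta(y)\cdot x$. So $\eta(x)^\top=x^\top K$ with $K$ skew-symmetric. The matrices $xx^\top$ span $\Sym_d$, so $\chi=\lambda I+\vartheta K$ for a scalar one-form $\lambda$. Both $\lambda$ and $K$ are determined linearly by $\chi$, and are smooth. Since $\vartheta=dA^\top G^\top$, we obtain
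\[
dG=\lambda G+dA^\top W,\qquad W:=G^\top KG=-W^\top .
\]

Taking the exterior derivative gives $d\lambda\,G=dA^\top\wedge(dW-\lambda W)$. With $\mu=G^{-\top}(dW-\lambda W)G^{-1}$, this reads
\[
d\lambda(X,Y)\,I=X\mu(Y)-Y\mu(X).
\]
For $X=xx^\top$ and $Y=yy^\top$, the right side has rank at most $2<d$. So $d\lambda=0$. It follows that $x^\top\mu(yy^\top)=0$ for all linearly independent $x,y$, and hence $\mu=0$.

Write $\lambda=d\ell$, and multiply $G$ and $W$ by $e^{-\ell}$. Then $W$ is constant and $dG=dA^\top W$, so $G=C+A^\top W$ for a constant $C$. The symmetry of $G\,dA$ now says that
\[
CA-A^\top C^\top+A^\top WA\quad\text{is constant on }\J .
\]
For each $t>0$, the rule contains a matrix with $AA^\top=t^2I$. Letting $t\to0$ shows that the constant is zero. Dividing by $t^2$ and letting $t\to\infty$ shows that $W=0$. So $C=G$ is invertible and $C\J\subset\Sym_d$. Lemma \ref{lem:definite} completes the proof.
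\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Any two measures in $\Pinf$ are joined by a unique gradient of a convex function \citep{mccann1995}. It is a smooth diffeomorphism, by Caffarelli's regularity theory as extended to $\R^d$ by \citet{cordero2019}. So (iii) implies (ii), which implies (i). It remains to prove the last two assertions, which show that (i) implies (iii). Suppose that $\J$ is not a Brenier rule.

\emph{Step 1: a countable cover.} Let $M\subset\J$ be a submanifold whose tangent space at some $A$ is not full. Choose linear latent coordinates in which $T_AM$ contains no nonzero $ve_d^\top$. The projection onto the first $d-1$ columns is then an immersion of $M$ at $A$. So on a compact neighbourhood of $A$ in $M$, the last column is a smooth function $\Phi$ of the others. We call such a compact set a \emph{patch}, and claim that countably many patches cover $\J$.

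Let $\J_0$ be the set of $A$ at which $T_A\J$ is full. Its complement is covered by taking $M=\J$. By Lemma \ref{lem:integrate}, the complement is not empty. So for some $\xi$, the linear map from $v$ to the normal component of $v\xi^\top$ is injective at some point of $\J$. Its Gram determinant is a nonzero analytic function on the connected manifold $\J$, and it vanishes on $\J_0$.

The zeros of this function have finite order. In a chart, each of them is therefore a regular zero of some partial derivative. So $\J_0$ lies in countably many smooth hypersurfaces $M$ of $\J$. At $A\in\J_0\cap M$, Lemma \ref{lem:full} gives $T_A\J=B\,\Sym_d$ for some invertible $B$. The proper subspace $T_AM$ omits some $B\xi\xi^\top$. The only matrices $v\xi^\top$ in $B\,\Sym_d$ are multiples of this one, so $T_AM$ is not full. Second countability now proves the claim.

\emph{Step 2: counting coefficients.} Fix an integer $n$, and let $q_0$ be the density of $Q$. Let $U$ be the open unit ball. Take smooth compactly supported functions $b_1,b_2$ with $b_1=1$ on $U$, $b_2=0$ on $U$, and $\int b_2=1$. For a polynomial $\pi$ of degree at most $n$, put
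\[
q_\pi=q_0+b_1\pi-b_2\int b_1\pi .
\]
This is a smooth positive probability density when $\pi$ is small.

Suppose that $f\in\F_\J$ pushes the prior density $p$ to $q_\pi$. By Baire's theorem, $Df$ lies in a single patch on some open subset of $f^{-1}(U)$. There, in the coordinates of that patch,
\[
\partial_df=\Phi(\partial_1f,\dots,\partial_{d-1}f).
\]
Fix a point $z$ of this subset. Differentiate the equation and use induction on the number of $\partial_d$'s. This shows that all derivatives of $f$ at $z$ of order at most $n+1$ are fixed smooth functions of those that involve no $\partial_d$. Counting $f(z)$ itself, there are $d\binom{n+d}{d-1}$ of the latter.

Since $q_\pi\circ f=p/\det Df$, these numbers and $z$ smoothly determine the derivatives of $q_\pi$ at $f(z)$ up to order $n$. As $f(z)\in U$, they smoothly determine $\pi$. So the polynomials that can be fitted lie in countably many smooth images of open sets of dimension
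\[
d+d\binom{n+d}{d-1}=O(n^{d-1}).
\]
The space of all $\pi$ has dimension $\binom{n+d}d\ge n^d/d!$. For large $n$, Lebesgue almost every small $\pi$ therefore cannot be fitted.

If $p$ ranges over product densities, we also count the derivatives of its $d$ factors at $z$ up to order $n$. This adds $d(n+1)$ parameters, and the conclusion is the same.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}

\begin{proof}
Rules are preserved by $\J\mapsto C_1\J C_2$ when $\det(C_1C_2)>0$. The set $\J_{d_1,\dots,d_m}$ is convex, closed in $\GL_d^+$, and of dimension $d(d+1)/2$. Each $X\in L_A$ is block triangular with real spectrum. A nonzero matrix that violates \eqref{eq:trans} has a nonzero imaginary eigenvalue. So this set is a rule.

Conversely, let $\J$ be a convex rule. We may assume that $I\in\J$. A convex submanifold is open in its affine hull $L$. The closure of $\J$ in the space of all matrices contains $0$, so $L$ is a linear space, of dimension $d(d+1)/2$. Since $\J$ is closed in $\GL_d^+$, it is a connected component of the invertible matrices in $L$.

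We claim that for each $u\ne0$ there is $\xi$ with $u\xi^\top\in L$ and $\xi\cdot u\ne0$. Suppose not. Then for every $u\xi^\top\in L$, the whole line $I+tu\xi^\top$ consists of invertible matrices, and so lies in $\J$. By convexity and openness, so does the line $A+tu\xi^\top$ for every $A\in\J$. Along it the determinant is affine and has no zero, so it is constant. This polynomial identity extends from $A\in\J$ to all $A\in L$.

On $L$, the determinant is therefore a polynomial in $\Pi A$, where $\Pi$ is the orthogonal projection onto $u^\perp$. Now take $A_t\in\J$ with $A_tA_t^\top=I+tuu^\top$. As $t\to\infty$, the matrices $\Pi A_t$ stay bounded while $\det A_t\to\infty$. This contradiction proves the claim.

Let $N=\{Y:\tr(YA)=0\text{ for all }A\in L\}$, which has dimension $d(d-1)/2$. If $Y\in N$ and $Yu=\lambda u$ with $u\ne0$ real, the claim gives $0=\tr(Yu\xi^\top)=\lambda\,\xi\cdot u$. So $\lambda=0$, and Theorem \ref{thm:pazzis} applies to $N$.

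Taking annihilators, we find that in a suitable basis $L$ consists of the block lower triangular matrices with each $A_{ii}P_i$ symmetric. As $I\in L$, each $P_i$ is symmetric, and hence definite. We may take it to be positive definite. The component of $I$ is then given by $A_{ii}P_i\in\Sym_{d_i}^+$. Thus $\J\operatorname{diag}(P_1,\dots,P_m)=\J_{d_1,\dots,d_m}$ in this basis.
\end{proof}

\end{document}
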